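\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\dist}{\operatorname{dist}}
\newcommand{\atanh}{\operatorname{atanh}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ZZ}{\mathbb{Z}}

\title{The order of statistics needed to learn an Ising ferromagnet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jayakumar, Shukla, Vuffray, Lokhov and Misra showed that an Ising model of $\ell_1$ width $\gamma$ can be learned to error $\epsilon$ from low-order moments, known to a precision that does not depend on the number $p$ of spins. They asked how far the order can be lowered, and suggested that ferromagnets might need less. We prove that at such precision their order is optimal up to a constant factor, jointly in $\gamma$ and $\epsilon$, once the width is above one by any fixed margin. The lower bound is unconditional and holds already for ferromagnets without fields. We construct two ferromagnets, one with a strong edge and one without it, whose moments up to order $\Omega(\gamma)$ differ by at most $p^{-1/7}$. In the second model the missing edge is imitated by nearly critical spins that are almost invisible individually. The same effect prevents structure recovery on finite-range two-dimensional lattices, even when all nonzero couplings are of order one. We also identify two situations in which ferromagnets need fewer statistics. With bounded susceptibility, an order independent of $\epsilon$ suffices. With precision of order $1/p$, pair correlations suffice. Both algorithms run in polynomial time.
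\end{abstract}

\section{Introduction}

Measurements on a many-body system seldom return complete configurations. More often they return a few correlation functions, each known to limited precision. A theory of learning from such data should say which correlation functions have to be measured, and how well.

For Ising models the two extremes are understood. Moments of order at most two determine the parameters, but computing the parameters from them is intractable \cite{Mon,BGS}. Complete samples permit efficient learning \cite{Bre,VMLC,KM}. Jayakumar et al.\ \cite{JSVLM} found a middle ground. For fixed error, they learn a model of width $\gamma$ in polynomial time from its moments of order $O(\gamma)$, at a precision independent of the size of the system. They raised the question of lower bounds, and named ferromagnets as a class for which a lower order might suffice.

There are good reasons to expect such a saving. The partition function of a ferromagnet can be approximated efficiently \cite{JS}. Moreover, pairwise uncorrelated spins in a ferromagnet are independent, which excludes the parity constructions normally used to conceal information from low-order moments. Our question is the following.

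\emph{Up to what order must the correlations of a ferromagnet be measured before they reveal its couplings?}

Throughout, a \emph{ferromagnet} is a distribution on $\sigma\in\{-1,1\}^p$ of the form
\[
\mu_\theta(\sigma)\propto\exp\Big(\sum_{u<v}\theta_{uv}\sigma_u\sigma_v\Big),\qquad \theta_{uv}=\theta_{vu}\ge0 .
\]
Its \emph{width} is $\max_u\sum_v\theta_{uv}$. For $\gamma\ge1$ and $\epsilon\le1$, the order used in \cite[Theorem 1]{JSVLM} is within a constant factor of
\[
\kappa(\gamma,\epsilon)=\gamma+\frac{\log(1/\epsilon)}{\log\big(e+\gamma^{-1}\log(1/\epsilon)\big)} .
\]

Our main result (Theorem~\ref{thm:main}) is that order $\Omega(\kappa)$ is necessary for ferromagnets of width at most $\gamma$, for every $\gamma>1$. This remains true if the learner has unlimited time and knows every moment to within $p^{-1/7}$. So in the observation model of \cite{JSVLM}, at dimension-free precision, the obstacle below order $\kappa$ is a lack of information. No further computation can lower the order by more than a constant factor. Theorem~\ref{thm:lattice} gives a corresponding bound for structure recovery in sparse lattice models.

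The construction has three steps. To conceal an edge $uv$, we give $u$ and $v$ hidden twins and move the edge to the twins. This changes the low-order statistics by an exponentially small amount. We then cancel that amount exactly, using further hidden spins and only nonnegative couplings. Finally, because the learner sees every spin, we replace each hidden spin by a large system just below its critical temperature. Such a system acts collectively as one spin, while any few of its members say almost nothing about its state.

This construction has a large susceptibility. Theorem~\ref{thm:chi} shows that when the susceptibility is bounded, the order no longer has to grow with $1/\epsilon$. Theorem~\ref{thm:pairs}, a short consequence of standard tools, shows that the barrier disappears altogether at precision of order $1/p$.

\subsection{Further Related Work}

\paragraph{Limits of correlation-based methods.}
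The hardness results of \cite{Mon,BGS} concern sufficient statistics and rely on repulsive interactions. Bento and Montanari \cite{BM} showed that several specific algorithms fail on strongly correlated ferromagnets. Cocco and Monasson \cite{CM} argued that the inverse Ising problem can remain local and well conditioned even when correlations are long-ranged. Theorem~\ref{thm:lattice} shows that this can fail for finite-range ferromagnets in two dimensions. Kumar et al.\ \cite{Kumar} use local indistinguishability as an obstacle to learning certain phases of matter.

\paragraph{Hidden spins and phase gadgets.}
Representing interactions by hidden units is familiar from restricted Boltzmann machines \cite{MCPZ,BKM}. Simon and Griffiths \cite{SG} used a nearly critical Curie--Weiss block as a single collective variable. Using the phase of a large graph as a bit is standard in hardness proofs for counting \cite{Sly}, and Galanis, Kalavasis and Kandiros \cite{GKK} do so with ferromagnetic blocks. We borrow these devices. The new ingredients are the exact ferromagnetic moment matching of Lemma~\ref{lem:gadget} and the use of criticality to conceal spins in a fully observed model.

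\paragraph{Algorithms.}
Theorem~\ref{thm:chi} uses a two-site form of the interaction screening identity \cite{VMLC}, expanded in moments as in \cite{JSVLM}. Theorem~\ref{thm:pairs} is an instance of the reduction from entropy maximization to approximate counting \cite{SV}. Both use the fact that any ferromagnet can be sampled to total variation error $\delta$ in time polynomial in its size and $1/\delta$ \cite{JS,RW}.

\paragraph{Notation:}
We write $\sigma_K=\prod_{i\in K}\sigma_i$ and $\av{\cdot}_\theta$ for expectation under $\mu_\theta$, and set
\[
\dist_k(\theta,\theta')=\max_{|K|\le k}\big|\av{\sigma_K}_\theta-\av{\sigma_K}_{\theta'}\big| .
\]
Norms of arrays are entrywise. The letter $C$ denotes a universal constant that may change from line to line. See \cite{FV} for the Griffiths and FKG inequalities.

\section{Learning ferromagnets from tables of moments}

We treat four tasks:
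\begin{enumerate}
\item learning the couplings at dimension-free precision (Theorem~\ref{thm:main});
\item learning the graph of a sparse lattice model (Theorem~\ref{thm:lattice});
\item learning when the susceptibility is bounded (Theorem~\ref{thm:chi});
\item learning from very precise pair correlations (Theorem~\ref{thm:pairs}).
\end{enumerate}

\subsection{Observation model and the optimal order}

\begin{definition}
A \emph{$(k,\tau)$-table} for $\theta$ is a list of numbers $S[K]$, $|K|\le k$, with $|S[K]-\av{\sigma_K}_\theta|\le\tau$. A learner has \emph{error $\epsilon$ at $(k,\tau)$} on a class of models if, given any $(k,\tau)$-table for any model in the class, it estimates all couplings to within $\epsilon$ with probability at least $2/3$.
\end{definition}

This is the model of \cite[Definition 1 and Theorem 1]{JSVLM}, on the event that the table is accurate. The errors may be systematic. Our lower bounds use this freedom, and they do not apply to learners that rely on a particular noise law.

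\begin{theorem}\label{thm:main}
For every $\gamma_0>1$ there is $c>0$ with the following property. Let $\gamma\ge\gamma_0$, $0<\epsilon\le1/6$ and $1\le k\le c\,\kappa(\gamma,\epsilon)$. For all sufficiently large $p$ there are ferromagnets $\theta,\theta'$ on $p$ spins, of width at most $\gamma$, and spins $u,v$ such that
\[
\theta_{uv}=3\epsilon,\qquad \theta'_{uv}=0,\qquad \dist_k(\theta,\theta')\le p^{-1/7}.
\]
\end{theorem}

Let $k^*(\gamma,\epsilon)$ be the least $k$ such that, for some $\tau>0$ independent of $p$, some learner has error $\epsilon$ at $(k,\tau)$ on the ferromagnets of width at most $\gamma$.

\begin{corollary}\label{cor:order}
For $\gamma\ge\gamma_0>1$ and $\epsilon\le1/6$ we have $k^*(\gamma,\epsilon)=\Theta(\kappa(\gamma,\epsilon))$, with constants depending only on $\gamma_0$. The same holds if the learner must run in time polynomial in $p$, and also for the class of all Ising models of width at most $\gamma$.
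\end{corollary}

\begin{proof}
For large $p$, the exact table of $\theta$ in Theorem~\ref{thm:main} is a $(k,\tau)$-table for both models. No estimate is within $\epsilon$ of both $0$ and $3\epsilon$, which gives the lower bound.

The polynomial-time learner of \cite[Theorem 1]{JSVLM} works for all Ising models of width at most $\gamma$, with $\tau=\epsilon^2e^{-4\gamma}/(16\gamma(1+\gamma))$. Its order is at most $2+A/W(A/(e\gamma))$, where $A=3\gamma+\log(16\gamma(1+\gamma)/\epsilon^2)$ and $W$ is the Lambert function. This is $O(\kappa)$, since $A=\Theta(\gamma+\log(1/\epsilon))$ and $W(x)=\Theta(\log(e+x))$ for $x\ge1$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}.}
We first solve the problem with a set $H$ of hidden spins, whose statistics are not required to match.

\begin{lemma}[Concealing an edge]\label{lem:gadget}
There is a universal $C_0\ge1$ with the following property. Let $k\ge1$ and $M=10k+5$, and let $a,J>0$ satisfy
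\begin{equation}\label{eq:cond}
e^{2J}-1\le\big(\sinh(a)/C_0\big)^{4k+2}.
\end{equation}
Then there are ferromagnets $\nu,\nu'$ on a common set $\{u,v\}\cup V\cup H$, with $|V|=2M$ and $|H|=2M+3$, such that:
\begin{enumerate}
\item[(i)] In both models $u$ is coupled with strength $a$ to each spin in one half of $V$, and $v$ to each spin in the other half. The coupling $uv$ is $J$ in $\nu$ and $0$ in $\nu'$. There are no other couplings at $u$ or $v$.
\item[(ii)] The joint law of $\sigma_u$, $\sigma_v$ and any $k$ spins of $V$ is the same under $\nu$ and $\nu'$.
\end{enumerate}
\end{lemma}

The proof needs two tools. Put $n=2k+1$, so that $M=5n$. Let $s,s'\in\{-1,1\}^M$ be the two halves of $V$, with sums $X,X'$. For functions of $s$, write $F\simeq G$ if $F$ and $G$ have the same sum over every subcube obtained by fixing at most $k$ coordinates. For functions of $(s,s')$ we allow $k$ fixed coordinates in each half.

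The first tool changes the low-order marginals for one value of $\sigma_u$ and leaves them unchanged for the other. It is proved in Appendix~\ref{app:interp}.

\begin{lemma}[Interpolation]\label{lem:interp}
For $\sigma=\pm1$ there is a linear map $R_\sigma$ on functions of $X$ such that
\[
e^{a\sigma X}R_\sigma F\simeq F,\qquad e^{-a\sigma X}R_\sigma F\simeq0,\qquad |R_\sigma F(X)|\le\Lambda\cosh(aX)\|F\|_\infty ,
\]
where $\Lambda=C^ne^{-6an}(1-e^{-4a})^{-n}$.
\end{lemma}

The second tool realizes small changes of either sign with nonnegative couplings. It uses $2M$ hidden spins $\rho_i,\rho'_i$, which we call \emph{correctors}. Let $h_i=1+i/M$ and $\rho_0=\rho_0'=1$. For an array $x=(x_{ij})_{0\le i,j\le M}$ define
\begin{equation}\label{eq:Phi}
\Phi_x(X,X')=\log\sum_{\rho,\rho'\in\{-1,1\}^M}\exp\Big(\sum_{i=1}^M\Big[\rho_i\big(\tfrac XM+h_i\big)+\rho'_i\big(\tfrac{X'}M+h_i\big)\Big]+\sum_{i,j=0}^Mx_{ij}\rho_i\rho'_j\Big).
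\end{equation}
Call $x$ \emph{admissible} if $\|x\|_1\le1$ and $x_{ij}\ge0$ for $i,j\ge1$. In that case all couplings and total fields in \eqref{eq:Phi} are nonnegative, and $|\Phi_x|\le CM$. The entry $x_{00}$ only affects the normalization. The next lemma is proved in Appendix~\ref{app:correct}.

\begin{lemma}[Ferromagnetic corrections]\label{lem:correct}
There is an admissible $x^0$ such that every function $G(X,X')$ with $\|G\|_\infty\le C^{-M}$ equals $\Phi_x-\Phi_{x^0}$ for some admissible $x$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:gadget}]
The set $H$ consists of the correctors, two twins $\xi,\xi'$, and a reference spin. The fields on the correctors are implemented as couplings to the reference spin. By the global flip symmetry, it suffices to prove (ii) conditionally on that spin being $+1$.

Couple $\xi$ to each $s_i$, and $\xi'$ to each $s_i'$, with strength $a$. In $\nu$ the twins are not coupled to each other, and the correctors have parameters $x^0$. In $\nu'$ the twins are coupled with strength $J$, and the correctors have parameters $x$, to be chosen. Let
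\[
Z_J(X,X')=\sum_{\xi,\xi'}e^{J\xi\xi'+a\xi X+a\xi'X'}\ \ge\ 4e^{-J}\cosh(aX)\cosh(aX').
\]
Abbreviate $(\sigma,\sigma')=(\sigma_u,\sigma_v)$. After the twins and correctors are summed out, the two models have weights
\[
w_{\sigma\sigma'}=e^{J\sigma\sigma'}e^{a\sigma X+a\sigma'X'}Z_0\,e^{\Phi_{x^0}},\qquad
w'_{\sigma\sigma'}=e^{a\sigma X+a\sigma'X'}Z_J\,e^{\Phi_x}.
\]
We need $w_{\sigma\sigma'}\simeq w'_{\sigma\sigma'}$ for all four pairs of signs. If $x=x^0$, only the terms with $\xi\xi'=-\sigma\sigma'$ contribute to $w_{\sigma\sigma'}-w'_{\sigma\sigma'}$, and this difference is
\[
F_{\sigma\sigma'}=2\sigma\sigma'\sinh(J)\big(e^{2a\sigma X}+e^{2a\sigma'X'}\big)e^{\Phi_{x^0}} .
\]
Set $D=\sum_{\sigma,\sigma'}(R_\sigma\otimes R_{\sigma'})F_{\sigma\sigma'}$. Lemma~\ref{lem:interp}, applied in each variable, gives $e^{a\sigma X+a\sigma'X'}D\simeq F_{\sigma\sigma'}$ for all four pairs. It therefore suffices to find an admissible $x$ with
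\[
\Phi_x-\Phi_{x^0}=\log(1+\delta),\qquad \delta=\frac{D}{Z_J\,e^{\Phi_{x^0}}}.
\]
We have $\|F_{\sigma\sigma'}\|_\infty\le C^M\sinh(J)e^{2aM}$. Since $e^a(1-e^{-4a})\ge\sinh a$ and $M=5n$,
\[
\|\delta\|_\infty\le C^Me^J\sinh(J)\,\Lambda^2e^{2aM}
\le \frac{C^M(e^{2J}-1)}{\big(e^a(1-e^{-4a})\big)^{2n}}
\le\frac{C^M(e^{2J}-1)}{(\sinh a)^{2n}} .
\]
By \eqref{eq:cond} this is at most $C^MC_0^{-2M/5}$. For large enough $C_0$, Lemma~\ref{lem:correct} applies to $G=\log(1+\delta)$.
\end{proof}

The next lemma turns the hidden spins into observed ones. It is proved in Appendix~\ref{app:blocks}.

\begin{lemma}[Nearly critical blocks]\label{lem:blocks}
Let $\beta_1>1$, and let $m_1>0$ solve $m_1=\tanh(\beta_1m_1)$. Fix $k,a,J$ satisfying \eqref{eq:cond}. As $p\to\infty$, there are ferromagnets $\theta,\theta'$ on $p$ spins with $\theta_{uv}=J$, $\theta'_{uv}=0$ and $\dist_k(\theta,\theta')=O(p^{-1/6}\log p)$. The couplings at each of $u$ and $v$ sum to at most $J+Ma/m_1$, and those at any other spin sum to at most $\beta_1+o(1)$.
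\end{lemma}

To finish, take $\beta_1=(1+\gamma_0)/2$, $J=3\epsilon$ and $a=m_1\gamma/(2M)$. The width is then at most $\gamma$ for large $p$, and only \eqref{eq:cond} remains to be checked.

Let $c_1=m_1/(360C_0)$. Since $M\le15k$, we have $\sinh(a)/C_0\ge12c_1\gamma/k$. Also $e^{2J}-1\le12\epsilon$. So \eqref{eq:cond} follows from
\begin{equation}\label{eq:eps}
\epsilon\le(c_1\gamma/k)^{4k+2}.
\end{equation}
This is clear when $k\le c_1\gamma$. Suppose instead that $c_1\gamma<k\le c\kappa$, where $c=c_1/2\le1/12$. Write $\ell=\log(1/\epsilon)$. Since $c\gamma<k/2$, we have $k\le2c\ell/\log(e+\ell/\gamma)$, and in particular $k/(c_1\gamma)\le\ell/\gamma$. Hence
\[
(4k+2)\log\frac{k}{c_1\gamma}\le6k\log(e+\ell/\gamma)\le12c\ell\le\ell ,
\]
which is \eqref{eq:eps}. \qed

\subsection{Structure learning}

The models of Theorem~\ref{thm:main} are dense and contain very weak couplings. Structure learning is usually studied on sparse graphs whose nonzero couplings are at least some $\alpha>0$. In that setting order $O(\gamma+\log(1/\alpha))$ recovers the graph at dimension-free precision \cite[Theorem 2]{JSVLM}. The linear growth in $\gamma$ is necessary here as well, even for lattice ferromagnets.

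\begin{theorem}\label{thm:lattice}
For every $k\ge1$ and $\tau>0$ there are ferromagnets $\theta,\theta'$ on the same spins with $\dist_k(\theta,\theta')\le\tau$ and the following properties.
\begin{enumerate}
\item[(i)] Their graphs differ in exactly one edge $uv$, with $\theta_{uv}=1$ and $\theta'_{uv}=0$.
\item[(ii)] All nonzero couplings lie in $[0.4,C]$. The spins $u,v$ have degree at most $10k+6$, and all others have degree at most $5$. In particular the width is $O(k)$.
\item[(iii)] The spins lie on a two-dimensional torus, with $O(k^2)$ spins per site, and every edge joins spins at the same site or at adjacent sites.
\end{enumerate}
The same holds with $\theta_{uv}=2$ and $\theta'_{uv}=1$ in place of (i), in which case the two graphs are equal.
\end{theorem}

The last statement shows that order $\Omega(\Delta)$ is needed to learn the couplings on a known graph of maximum degree $\Delta$. For comparison, order $\Delta+1$ suffices on known $\Delta$-regular graphs \cite[Theorem 4]{JSVLM}.

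The proof, in Appendix~\ref{app:lattice}, replaces the spins of $V\cup H$ by planar Ising layers. It faces one further difficulty. Couplings at a spin of small degree can be learned from low-order moments, so all couplings other than $\theta_{uv}$ must be nearly equal in the two models. We therefore route each interaction between layers through an additional critical layer. An arbitrarily small change in the temperature of that layer then changes the transmitted interaction by a constant.

\subsection{Learning under a bound on the susceptibility}

The \emph{susceptibility} of a ferromagnet is $\max_u\sum_v\av{\sigma_u\sigma_v}$, with the term $v=u$ included. When it is bounded, a learner can supply the missing high-order moments by simulating its own current estimate.

\begin{theorem}\label{thm:chi}
On ferromagnets of width at most $\gamma$ and susceptibility at most $\chi$, there is a learner with error $\epsilon$ at
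\[
k=\big\lceil\log_2(384\chi^2e^{14\gamma})\big\rceil,\qquad \tau=e^{-4\gamma}\epsilon/24 .
\]
For fixed $\gamma,\chi,\epsilon$ it runs in time polynomial in $p$.
\end{theorem}

If $\gamma<1$, Fisher's bound of correlations by sums over paths \cite{Fis} gives $\chi\le1/(1-\gamma)$. Together with Corollary~\ref{cor:order}, this locates a transition at width one. As $\epsilon\to0$ with $\gamma$ fixed,
\[
k^*(\gamma,\epsilon)=O(1)\quad\text{if }\gamma<1,\qquad\qquad
k^*(\gamma,\epsilon)=\Theta\Big(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\Big)\quad\text{if }\gamma>1 .
\]

We need two lemmas. Fix $u\ne v$. For nonnegative vectors $y,z\in\mathbb R^p$ of $\ell_1$ norm at most $\gamma$, with $y_u=z_u=z_v=0$, put
\[
\Psi_{uv}(y,z)=\sigma_u\sigma_v\exp\big(-\sigma_u\,y\cdot\sigma-\sigma_v\,z\cdot\sigma\big).
\]

\begin{lemma}[Two-site screening]\label{lem:screen}
Let $\theta$ have width at most $\gamma$. Let $y^*$ be its row $u$, and let $z^*$ be its row $v$ with entry $u$ set to zero. Then for all $y,z$ as above,
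\[
\av{\Psi_{uv}(y^*,z)}_\theta=0,\qquad \big|\av{\Psi_{uv}(y,z^*)}_\theta\big|\ge e^{-2\gamma}|y_v-\theta_{uv}| .
\]
\end{lemma}

\begin{proof}
For the first claim, sum over $\sigma_u$ with the other spins fixed. For the second, condition on all spins except $u$ and $v$. The conditional expectation is $4Z^{-1}\sinh(\theta_{uv}-y_v)\cosh h$, where $Z\le4e^{2\gamma}$ is the conditional partition function and $h=\sum_{w\ne u,v}(\theta_{uw}-y_w)\sigma_w$. Its sign does not depend on the conditioning.
\end{proof}

\begin{lemma}[Sensitivity of moments]\label{lem:sens}
If $0\le\check\theta\le\theta$ and $\theta$ has susceptibility at most $\chi$, then $\dist_j(\theta,\check\theta)\le j^2\chi^2\|\theta-\check\theta\|_\infty$ for all $j$.
\end{lemma}

\begin{proof}
Newman's inequality \cite{New} states that in a ferromagnet
\[
\av{\sigma_{i_1}\cdots\sigma_{i_r}}\le\sum_{l=2}^r\av{\sigma_{i_1}\sigma_{i_l}}\Big\langle\prod_{l'\ne1,l}\sigma_{i_{l'}}\Big\rangle .
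\]
Two applications of it, and Griffiths' inequality for the lower bound, give
\[
0\le\av{\sigma_K\sigma_w\sigma_{w'}}-\av{\sigma_K}\av{\sigma_w\sigma_{w'}}\le\sum_{i,i'\in K}\av{\sigma_i\sigma_w}\av{\sigma_{i'}\sigma_{w'}} .
\]
The middle expression is $\partial\av{\sigma_K}/\partial\theta_{ww'}$. By Griffiths' inequality, the susceptibility is at most $\chi$ on the segment from $\check\theta$ to $\theta$. So on this segment the derivatives sum to at most $|K|^2\chi^2$. Now integrate along it.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:chi}.}
The algorithm maintains an estimate $\hat\theta$ with error at most $\eta$. It starts from $\hat\theta=0$ and $\eta=\gamma$, and repeats the following steps while $\eta>\epsilon$.
\begin{enumerate}
\item Set $\zeta=e^{-2\gamma}\eta/8$. Define a ferromagnet by $\check\theta_{uv}=\max(\hat\theta_{uv}-\eta,0)$ for $u<v$.
\item Let $\mathcal N$ be the set of averages of $r=\lceil(\gamma e^{2\gamma}/\zeta)^2\rceil$ vectors from $\{0,\gamma e_1,\dots,\gamma e_p\}$.
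\item For all $u\neq v$ and all permitted $y,z\in\mathcal N$, compute an estimate $\psi_{uv}(y,z)$ of $\av{\Psi_{uv}(y,z)}_\theta$ as follows. Expand the exponential in its Taylor series. Evaluate the terms of index $j\le k-2$ from the table. Average the remainder over samples from $\mu_{\check\theta}$.
\item For each $u$, replace row $u$ of $\hat\theta$ by a vector $y\in\mathcal N$ minimizing $\max_{v,z}|\psi_{uv}(y,z)|$. Halve $\eta$.
\end{enumerate}

We first show that every estimate in step 3 has error at most $\zeta$. The $j$th Taylor term is a polynomial of degree at most $j+2$ whose coefficients have $\ell_1$ norm at most $(2\gamma)^j/j!$. The table therefore contributes an error of at most $e^{2\gamma}\tau\le\zeta/3$. Next, $0\le\check\theta\le\theta$ and $\|\theta-\check\theta\|_\infty\le2\eta$. By Lemma~\ref{lem:sens} and the bound $(j+2)^2\le4\cdot3^j$, using $\check\theta$ for the remainder costs at most
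\[
2\eta\chi^2\sum_{j\ge k-1}(j+2)^2\frac{(2\gamma)^j}{j!}\le16\,\eta\chi^2\,2^{-k}e^{12\gamma}\le\zeta/3 .
\]
The remainder is bounded by $e^{2\gamma}$, and $|\mathcal N|\le(p+1)^r$. So polynomially many samples make all sampling errors at most $\zeta/3$ with high probability.

We now use Maurey's sampling argument \cite{Pis}. A permitted vector $y$ is a convex combination of $0,\gamma e_1,\dots,\gamma e_p$. Averaging $r$ independent draws from this combination shows that some $y'\in\mathcal N$, supported within the support of $y$, satisfies $\av{|(y-y')\cdot\sigma|}_\theta\le\gamma/\sqrt r$. Replacing either argument of $\Psi_{uv}$ by such an approximation changes its mean by at most $e^{2\gamma}\gamma/\sqrt r\le\zeta$.

Approximating $y^*$ and using Lemma~\ref{lem:screen} shows that the minimum in step 4 is at most $2\zeta$. Approximating $z^*$ then shows that the minimizer satisfies $|\av{\Psi_{uv}(y,z^*)}_\theta|\le4\zeta$ for every $v$. By Lemma~\ref{lem:screen} again, $|y_v-\theta_{uv}|\le4e^{2\gamma}\zeta=\eta/2$. So each round halves the error. Neither $r$ nor the number of rounds depends on $p$. \qed

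\subsection{Learning from precise pair correlations}

Theorem~\ref{thm:main} cannot be extended to every inverse polynomial precision, even as a statement about efficient learners.

\begin{theorem}\label{thm:pairs}
On ferromagnets of width at most $\gamma$, there is a learner with error $\epsilon$ at $k=2$ and $\tau=e^{-8\gamma}\epsilon^2/(4\gamma p)$. It runs in time polynomial in $p$, $e^\gamma$ and $1/\epsilon$.
\end{theorem}

\begin{proof}
The ferromagnets of width at most $\gamma$ form a polytope of $\ell_1$ diameter at most $p\gamma$. On it consider the convex function
\[
f(\vartheta)=\log Z(\vartheta)-\sum_{u<v}\vartheta_{uv}S[\{u,v\}],
\]
where $Z$ is the partition function. Its gradient has entries $\av{\sigma_u\sigma_v}_\vartheta-S[\{u,v\}]$, which can be estimated to within $\tau/2$ by sampling. These errors add at most $p\gamma\tau/2$ to the usual bound for averaged projected gradient descent. Polynomially many steps therefore give $\hat\theta$ with $f(\hat\theta)\le f(\theta)+p\gamma\tau$. Consequently
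\[
\mathrm{KL}(\mu_\theta\|\mu_{\hat\theta})=f(\hat\theta)-f(\theta)+\sum_{u<v}(\hat\theta_{uv}-\theta_{uv})\big(S[\{u,v\}]-\av{\sigma_u\sigma_v}_\theta\big)\le2p\gamma\tau .
\]
Let $y$ be row $u$ of $\hat\theta$. By Lemma~\ref{lem:screen}, $\Psi_{uv}(y,z^*)$ has mean zero under $\hat\theta$, while its mean under $\theta$ is at least $e^{-2\gamma}|\hat\theta_{uv}-\theta_{uv}|$ in absolute value. Since $|\Psi_{uv}|\le e^{2\gamma}$, Pinsker's inequality gives $|\hat\theta_{uv}-\theta_{uv}|\le e^{4\gamma}\sqrt{4p\gamma\tau}=\epsilon$.
\end{proof}

\section{Conclusion}

At dimension-free precision and width above one, ferromagnets need statistics of the same order as general Ising models, up to a constant factor, and the order found in \cite{JSVLM} is optimal. The linear growth with the width persists under sparsity, a lower bound on the couplings and a lattice geometry. Fewer statistics do suffice if the precision is of order $1/p$, and the order stops growing with $1/\epsilon$ if the susceptibility is bounded.

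We have not determined where, between precision $p^{-1/7}$ and precision $1/p$, the required order drops to two. It also remains open whether ferromagnets with fields of both signs can be learned efficiently, at inverse polynomial precision, from an order independent of the width.

\appendix
\section{Technical Lemmas}

\subsection{Proof of Lemma~\ref{lem:interp}}\label{app:interp}

Let $j(s)$ be the number of coordinates of $s$ equal to $+1$, so that $X=2j-M$. The map $F\mapsto\widehat F(y)=\sum_sF(s)y^{j(s)}$ is a bijection from functions of $X$ to polynomials of degree at most $M$. By symmetry,
\[
\widehat F^{(i)}(1)=i!\binom Mi\sum_{s:\ s_1=\dots=s_i=1}F(s).
\]
Inclusion--exclusion now shows that $F\simeq G$ whenever $(y-1)^{k+1}$ divides $\widehat F-\widehat G$.

We construct $R_{-1}$. The map $R_{+1}$ is obtained from it by flipping $s$. Put $q=e^{-4a}$, and let $A$ be the Taylor polynomial of degree $k$ at $y=1$ of $\widehat F(y)(1-qy)^{-k-1}$. Define $G$ and $R_{-1}F$ by
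\[
\widehat G(y)=(1-qy)^{k+1}A(y),\qquad R_{-1}F=e^{aX}G .
\]
This is linear in $F$, and $e^{-aX}R_{-1}F=G\simeq F$. The function $e^{aX}R_{-1}F=e^{2aX}G$ has transform $e^{-2aM}\widehat G(y/q)$, which is divisible by $(1-y)^{k+1}$. Hence $e^{aX}R_{-1}F\simeq0$.

It remains to bound $R_{-1}F$. Let $r=(1-q)/2$. On the circle $|y-1|=r$ we have $|1-qy|\ge r$ and $|\widehat F(y)|\le3^M\|F\|_\infty$. By Cauchy's estimate, each coefficient of $A$ in powers of $y-1$ is at most $3^Mr^{-n}\|F\|_\infty$ in absolute value. Expanding in powers of $y$ gives $\|G\|_\infty\le C^n(1-q)^{-n}\|F\|_\infty$. Since $\deg\widehat G\le n$, the function $G$ is supported on $X\le2n-M=-3n$. Therefore
\[
\frac{|R_{-1}F(X)|}{\cosh(aX)}\le2e^{2aX}|G(X)|\le2e^{-6an}\|G\|_\infty . \tag*{\qed}
\]

\subsection{Proof of Lemma~\ref{lem:correct}}\label{app:correct}

Put $f_0=1$, and $f_i(X)=\tanh(X/M+h_i)$ for $1\le i\le M$. At $x=0$ the correctors are independent given $(X,X')$. So the derivative of $x\mapsto\Phi_x$ at $0$ is
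\[
(\mathcal Lx)(X,X')=\sum_{i,j=0}^Mx_{ij}f_i(X)f_j(X').
\]

\paragraph{Inverting the derivative.}
We claim that $g=\sum_{i=0}^Mc_if_i$ implies $\|c\|_1\le C^M\|g\|_\infty$. Write $z=e^{2X/M}$ and $\lambda_i=e^{-2h_i}$, so that $f_i=(z-\lambda_i)/(z+\lambda_i)$. Then
\[
Q(z)=\Big(\sum_{i=0}^Mc_if_i\Big)\prod_{i=1}^M(z+\lambda_i)
\]
is a polynomial of degree at most $M$. It is bounded by $C^M\|g\|_\infty$ at the $M+1$ possible values $z_0<\dots<z_M$ of $z$. These values lie in $[e^{-2},e^2]$ and satisfy $|z_i-z_j|\ge|i-j|/(CM)$. Hence
\[
\prod_{j\ne i}|z_i-z_j|\ge\frac{i!\,(M-i)!}{(CM)^M}\ge C^{-M}.
\]
Lagrange interpolation gives $|Q(-\lambda_i)|\le C^M\|g\|_\infty$. On the other hand,
\[
Q(-\lambda_i)=-2\lambda_ic_i\prod_{j\ne i}(\lambda_j-\lambda_i).
\]
The $\lambda_i$ lie in $[e^{-4},e^{-2}]$ and obey the same spacing bound, so $|c_i|\le C^M\|g\|_\infty$ for $i\ge1$. Finally, $|c_0|\le\|g\|_\infty+\sum_{i\ge1}|c_i|$. This proves the claim.

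Thus the square matrix $(f_i(X))$ is invertible, and the entries of its inverse are at most $C^M$ in absolute value. As $\mathcal L$ is its tensor square, $\|\mathcal L^{-1}G\|_1\le B\|G\|_\infty$ for some $1\le B\le C^M$.

\paragraph{Solving the nonlinear equation.}
The second derivatives of $\Phi_x$ in $x$ are covariances of $\pm1$ variables, so they are at most $1$ in absolute value. On the ball $\|x\|_1\le r:=1/(2B)$ we therefore have
\[
\|\Phi_x-\Phi_{x'}-\mathcal L(x-x')\|_\infty\le r\|x-x'\|_1 .
\]
Let $b=r/(M^2+1)$. Set $x^0_{ij}=b$ for $i,j\ge1$, and $x^0_{ij}=0$ otherwise. Every point of $\mathcal B=\{x:\|x-x^0\|_1\le b\}$ is admissible and has norm at most $r$. On $\mathcal B$ the map
\[
x\mapsto x-\mathcal L^{-1}(\Phi_x-\Phi_{x^0}-G)
\]
is $\frac12$-Lipschitz. If $\|G\|_\infty\le b/(2B)$, it moves $x^0$ by at most $b/2$. It then maps $\mathcal B$ into itself and has a fixed point, which is the required $x$. Since $b/(2B)\ge C^{-M}$, the lemma follows. \qed

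\subsection{Proof of Lemma~\ref{lem:blocks}}\label{app:blocks}

In this proof, implicit constants may depend on $k,a,J,\beta_1$.

\paragraph{Construction.}
Let $N=\lfloor(p-2)/|V\cup H|\rfloor$ and $t=N^{-1/6}\log N$. Put $m_w=m_1$ for $w\in V$ and $m_w=t$ for $w\in H$. Let $\beta(m)=\atanh(m)/m$. Keep $u$ and $v$ as single spins. Replace each $w\in V\cup H$ by a block of $N$ spins, coupled pairwise with strength $\beta(m_w)/N$. Leave the remaining spins isolated. Define
\[
\phi_u=\sigma_u,\qquad\phi_v=\sigma_v,\qquad\phi_w=\frac1{Nm_w}\sum_{i\in\text{block }w}\sigma_i .
\]
Let $\mathcal E$ be the quadratic form in the exponent of $\nu$. We obtain $\theta$ by adding $\mathcal E(\phi)$ to the exponent of the independent blocks. We obtain $\theta'$ from $\nu'$ in the same way.

All couplings are nonnegative. Those at $u$ or $v$ sum to at most $J+Ma/m_1$. Those at a spin of block $w$ sum to at most $\beta(m_w)+O(1/(Nt^2))\le\beta_1+o(1)$.

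\paragraph{Concentration.}
Consider one uncoupled block with parameter $m$. Up to a common constant and a factor in $[1/(N+1),1]$, the weight of mean spin $x$ is $e^{-NI(x)}$, where
\[
I(x)=\int_0^{|x|}y\big(\beta(y)-\beta(m)\big)\,dy .
\]
The expansion $\beta(y)=\sum_{i\ge0}y^{2i}/(2i+1)$ gives $I(x)-I(m)\ge(x^2-m^2)^2/12$. Some possible value of $x$ lies within $2/N$ of $m$, and there $N(I(x)-I(m))=O(1)$. Since $m\ge t$, each value of $\phi=x/m$ has probability at most
\[
O(N)\exp\big(-Nt^4(\phi^2-1)^2/12\big).
\]
As $Nt^5\to\infty$, for every fixed $A$ this implies
\[
\mathbb E\big[e^{A\phi^2};\ |\phi^2-1|>t\big]\le O(N^2)e^{-Nt^6/24}=o(1/N),
\qquad \mathbb E\,e^{A\phi^2}=O(1).
\]
Now $|\mathcal E(\phi)|\le A\sum_w\phi_w^2$ for some fixed $A$. So in the coupled model too, all blocks satisfy $|\phi_w^2-1|\le t$ with probability $1-o(1/N)$.

On this event $\mathcal E(\phi)=\mathcal E(\operatorname{sign}\phi)+O(t)$. In the uncoupled model conditioned on this event, the signs are independent and uniform. Hence under $\theta$ the law of $\operatorname{sign}\phi$ is within $O(t)$ of $\nu$ in total variation. The same holds for $\theta'$ and $\nu'$.

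\paragraph{Moments.}
Fix $K$ with $|K|\le k$. Given $\phi$, the blocks are independent, and each is uniform subject to its sum. So a product of $j\le k$ distinct spins of block $w$ has conditional mean $(m_w\phi_w)^j+O(1/N)$.

If $K$ contains an isolated spin, both moments vanish. If $K$ meets a block of $H$, both moments are $O(t)$. Otherwise, up to an error $O(t)$, each moment is $m_1^{|K\setminus\{u,v\}|}$ times a moment of $\nu$ or $\nu'$ that involves only $u$, $v$ and at most $k$ spins of $V$. These agree by Lemma~\ref{lem:gadget}(ii). Thus $\dist_k(\theta,\theta')=O(t)$. \qed

\section{Proof of Theorem~\ref{thm:lattice}}\label{app:lattice}

\paragraph{Facts about the planar Ising model.}
Let $\mu^\pm_\beta$ be the plus and minus states of the nearest-neighbor model on $\ZZ^2$ with coupling $\beta$, and let $\beta_c=\frac12\log(1+\sqrt2)>0.4$. We use two classical theorems.
\begin{itemize}
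\item Every Gibbs measure is a mixture of $\mu_\beta^+$ and $\mu_\beta^-$ \cite{Aiz,Hig}.
\item For $\beta\ge\beta_c$, the magnetization is $m(\beta)=\mu^+_\beta(\sigma_0)=(1-\sinh^{-4}2\beta)^{1/8}$ \cite{Yang,BGJS}. In particular there is a unique Gibbs measure $\mu_c$ at $\beta_c$.
\end{itemize}
Consider a sequence of Ising measures on growing tori, or of Gibbs measures on $\ZZ^2$, whose couplings tend to $\beta$. View them from $l$ centers whose mutual distances diverge. Any subsequential limit is a Gibbs measure on $l$ disjoint copies of $\ZZ^2$. The extremal such measures are products of extremal ones \cite[Chapter 7]{Geo}. So the limit is a mixture of measures
\begin{equation}\label{eq:mixture}
\mu_\beta^{\phi_1}\otimes\dots\otimes\mu_\beta^{\phi_l},\qquad\phi_i\in\{-1,1\}.
\end{equation}
We call $\phi_i$ the \emph{phase} at center $i$. At $\beta_c$ the phases have no effect, and we take them all equal to one uniform sign.

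A first consequence is that
\begin{equation}\label{eq:omega}
\omega(\beta):=\sup_{\beta_c\le\beta'\le\beta}\ \sup_{|P|\le k+1}\big|\mu^\pm_{\beta'}(\sigma_P)-\mu_c(\sigma_P)\big|\longrightarrow0\qquad(\beta\downarrow\beta_c).
\end{equation}
Indeed, take any sequence of pairs $(\beta',P)$ with $\beta'\to\beta_c$. Along a subsequence, $P$ consists of fixed finite patterns around centers that move apart. By \eqref{eq:mixture} at $\beta_c$, both expectations tend to the product of the $\mu_c$-expectations of these patterns.

\paragraph{Construction.}
Apply Lemma~\ref{lem:gadget} with $J=1$ and $\sinh a=eC_0$. Choose $\beta_1$ with $m(\beta_1)>\tanh a$, and define $b\ge a$ by $m(\beta_1)\tanh b=\tanh a$. These are universal constants. Let $\beta_2\in(\beta_c,1)$ be close to $\beta_c$. A \emph{layer} is a nearest-neighbor Ising model on the $L\times L$ torus. We use:
\begin{itemize}
\item a layer with coupling $\beta_1$ for each $w\in V$;
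\item a layer with coupling $\beta_2$ for each $w\in H$;
\item a \emph{relay} layer with coupling $\beta_e\in[\beta_c,\beta_2]$ for each pair $e=\{w,w'\}\subset V\cup H$.
\end{itemize}
The relay $e$ is joined to each of the layers $w,w'$ by $r$ \emph{rungs}. A rung is a coupling of strength $1$ between the spins of two layers at the same site, and each rung has a site of its own. The spins $u,v$ sit at one further site. Each is coupled with strength $b$ to the spin at that site in every layer of its half of $V$. The coupling $uv$ is $1$ in $\theta$ and $0$ in $\theta'$. Apart from this, the two models differ only in the values $\beta_e$. Properties (i)--(iii) are immediate.

To choose $\beta_e$, consider a coupling $y$ between independent spins with means $m\phi$ and $m'\phi'$. It contributes the factor $\cosh y\,(1+mm'\tanh(y)\phi\phi')$. This amounts to a coupling $\atanh(mm'\tanh y)$ between the signs $\phi$ and $\phi'$. So the coupling $b$ acts as a coupling $a$ between $\sigma_u$ or $\sigma_v$ and a phase. Similarly, writing $m_w,m_e$ for the magnetizations of the layers, the rungs act as couplings $Q_{we}=r\atanh(m_wm_e\tanh1)$. Summing out the phase of the relay leaves the coupling
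\[
\atanh\big(\tanh Q_{we}\,\tanh Q_{w'e}\big)
\]
between the phases of $w$ and $w'$. This is continuous in $\beta_e$ and vanishes at $\beta_c$. At $\beta_e=\beta_2$ it tends to infinity with $r$. We fix $r$ large, and choose each $\beta_e$ so that this coupling equals that of $e$ in $\nu$, respectively in $\nu'$.

Call the sites of the rungs and of $u,v$ \emph{marked}. Their number is now fixed, and we let $L\to\infty$. At a fixed displacement $z$, the two-point function of an uncoupled layer tends to $\mu^+_\beta(\sigma_0\sigma_z)$, which is at least $m(\beta)^2$ by the FKG inequality. We may therefore let the distances between marked sites diverge so slowly that, in every uncoupled layer of either model, the correlation between any two marked sites has lower limit at least $m(\beta)^2$.

\paragraph{The limit of a moment.}
Take any sequence of sets $K_L$ of at most $k$ spins. Pass to a subsequence along which $K_L$ consists of fixed patterns, in fixed layers, around centers that move apart. Include every marked site among the centers. Pass to a further subsequence along which every uncoupled layer converges to a mixture of the form \eqref{eq:mixture}.

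If $m(\beta)>0$, the limiting correlation between centers $i$ and $j$ is $m(\beta)^2\,\mathbb E[\phi_i\phi_j]$. Our choice of marked sites therefore forces all marked centers of a layer $w$ to share one phase $\phi_w$. This phase is uniform by symmetry.

Each coupled model is the uncoupled one reweighted by a fixed positive function of finitely many spins at marked sites. Its moment on $K_L$ thus converges to the corresponding moment of the reweighted limit. That limit has three properties.
\begin{enumerate}
\item The law of $(\sigma_u,\sigma_v,(\phi_w)_{w\in V\cup H})$ is exactly $\nu$, respectively $\nu'$.
\item Given $\sigma_u,\sigma_v$ and all marked phases, the phases at unmarked centers are independent across layers. In layer $w$ they keep their original conditional law given $\phi_w$. For $w\in V$ this conditional law is the same in both models.
\item Given $\sigma_u,\sigma_v$ and all phases, the configuration splits into independent pieces. A piece is either one layer around one center, possibly tilted by its coupling to $u$ or $v$, or two layers joined by a rung. Every rung meets a relay, so a piece involves at most one layer of $V$.
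\end{enumerate}

\paragraph{Comparing the two models.}
At most $k$ pieces meet $K_L$. In these pieces, replace the state of every relay layer and every layer of $H$ by $\mu_c$. This changes the conditional expectation in each piece by at most $C\omega(\beta_2)$. For a single layer, that is the definition \eqref{eq:omega}. For a rung between states $\mu,\mu'$ that carry patterns $P,P'$, the conditional expectation is
\[
\frac{\mu(\sigma_P)\mu'(\sigma_{P'})+\tanh(1)\,\mu(\sigma_P\sigma_0)\mu'(\sigma_{P'}\sigma_0)}{1+\tanh(1)\,\mu(\sigma_0)\mu'(\sigma_0)} ,
\]
whose denominator is at least $1-\tanh1$, so \eqref{eq:omega} applies again.

After this replacement, average over the unmarked phases. The conditional moment becomes a function of $\sigma_u$, $\sigma_v$ and at most $k$ of the phases $\phi_w$, $w\in V$. It is the same function in both models, so by Lemma~\ref{lem:gadget}(ii) its expectations agree. Since the sequence $K_L$ was arbitrary,
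\[
\limsup_{L\to\infty}\dist_k(\theta,\theta')\le Ck\,\omega(\beta_2).
\]
Choose $\beta_2$ so that the right side is below $\tau$, and then take $L$ large.

For the last statement of the theorem, add $1$ to the coupling $uv$ in both $\nu$ and $\nu'$. This reweights both laws by the same function of $(\sigma_u,\sigma_v)$, so Lemma~\ref{lem:gadget}(ii) still holds and the proof is unchanged. \qed

\end{document}
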